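# Error Bounds for the Network Scale-Up Method in Adversarial Networks with a Random Hidden Population

Claude

*Autonomous unpublished manuscript*

## Abstract

The Network Scale-Up Method (NSUM) estimates the size $h$ of a hidden sub-population from two numbers per respondent: its degree and its number of hidden neighbors. An adversary who chooses both the network and the hidden nodes can force an error factor of $\Omega(\sqrt n)$, even if all $n$ nodes respond. We ask what the adversary can do if it chooses only the network, and the hidden nodes are then placed uniformly at random. We answer this for bidirectional networks in which every node responds accurately.

First, the error no longer grows with $n$. For every $\beta>1$, a polynomial-time estimator is within a factor $\beta$ of the truth, in every network and for every $h$, except with probability at most
$$\Psi(\beta)=1-(1-\beta^{-2})\,\beta^{-2/(\beta^2-1)}.$$
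Second, there is a threshold at $\sqrt n$. For $h=o(\sqrt n)$, the value $\Psi(\beta)$ is asymptotically optimal among all estimators. Above the threshold, the optimal failure probability is $\exp(-\Theta(h/\sqrt n))$. At constant prevalence, the optimal error is $1+\Theta(n^{-1/4})$.

**Keywords:** Aggregated Relational Data; Network Scale-Up Method; Hidden Population; Minimax Bounds

## 1 Introduction

Members of a stigmatized or hard-to-reach group often cannot be counted directly. NSUM [1, 12] instead asks respondents how many people they know and how many of these belong to the group. The answers are called Aggregated Relational Data (ARD). They are usually combined by the Mean of Ratios (MoR) or the Ratio of Sums (RoS) estimator.

Díaz-Aranda et al. [6] proved error bounds at two extremes. In their random networks, MoR and RoS are accurate with small samples. On adversarial instances, every deterministic method can be wrong by a factor $\sqrt{(n-1)/2}$, even with the ARD of all nodes. Their adversary has two powers: it designs the network, and it selects the hidden nodes. They propose as future work an adversary that keeps only the second power.

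We consider an adversary that keeps only the first. Suppose that membership in the hidden sub-population has nothing to do with position in the network. *Do the ARD then determine the prevalence, whatever the network is?*

Earlier analyses restrict the topology or fix the estimator. Cheng et al. [4] study RoS in Erdős–Rényi networks, and Kunke et al. [13] compare simple estimators in a block model. Nettasinghe and Krishnamurthy [15] allow a general graph, also with independent labels, and compare ways of sampling the respondents whose ratios are averaged. The scale $\sqrt n$ appears in a related result of Feige [8]: the degrees of $O(\sqrt n)$ random nodes give the average degree within a factor close to 2. Our task runs in the other direction, since the degrees are known and the size of the random set is not. Our lower bounds must also account for all the reports, which contain more information than their sum. We know of no earlier minimax bounds for this problem.

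**Our Contributions**

- We give an estimator whose error exceeds $\beta$ with probability at most $\Psi(\beta)$, for all networks and all $h$ (Theorem 1). Neither MoR nor RoS has a guarantee of this kind.
- We give a variant of RoS whose failure probability is exponentially small in $h/\sqrt n$ (Theorem 2).
- Our main results show that both bounds are optimal. For $h=o(\sqrt n)$, no method improves $\Psi(\beta)$ by any constant (Theorem 3). Above the threshold, the exponent $h/\sqrt n$ has the right order (Theorem 4). Hence the failure probability can be made to vanish in every network if and only if $h/\sqrt n\to\infty$.
- At constant prevalence, the optimal error is $1+\Theta(n^{-1/4})$ (Theorem 5). In the worst case, indirect reports from all $n$ nodes are worth only $\Theta(\sqrt n)$ direct interviews.

## 2 Model and Definitions

**Network model.** We use the notation of [6]. A *network* is a simple undirected (bidirectional) graph $G=(V,E)$ with $n$ nodes, none of them isolated. After $G$ and $h\ge1$ are fixed, the hidden set $H$ is drawn uniformly among the subsets of $V$ of size $h$. The *prevalence* is $\rho=h/n$.

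**Sampling.** Every node $v$ reports its degree $R_v$ and the number $C_v$ of its neighbors in $H$. A *method* $\mathcal M$, possibly randomized, maps the multiset of pairs $(R_v,C_v)$ to an estimate $\hat\rho$. This is the full sampling setting of the lower bound in [6].

**Errors.** The error of $\mathcal M$ is $\mathcal E_{\mathcal M}=\max(\hat\rho/\rho,\ \rho/\hat\rho)$.

**Definition 1 (Problem).** Given $\beta>1$ and a known lower bound $h_0$ on $h$, determine
$$\mathrm{Opt}_\beta(n,h_0)=\inf_{\mathcal M}\ \max_G\ \max_{h\ge h_0}\ \Pr[\mathcal E_{\mathcal M}>\beta].$$

**NSUM estimators.** The usual estimators are
$$\hat\rho_{\rm MoR}=\frac1n\sum_v \frac{C_v}{R_v},\qquad \hat\rho_{\rm RoS}=\frac{\sum_vC_v}{\sum_vR_v}.$$
Both fail in this model. In a star, the center is not hidden with probability $1-\rho$, and then MoR has error $n-1$. For RoS, let $h=o(\sqrt n)$ and take the disjoint union of a cycle and a clique on $k$ nodes, with $\sqrt n\ll k\ll n/h$. With probability $1-o(1)$ no clique node is hidden, and then the error is at least $k(k-1)/(2n)\to\infty$.

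**Need for the assumptions.** In a directed network, all reports may concern the same two nodes. If only half of a star is sampled, then with probability $(1-\rho)/2$ every report is $(1,0)$. In neither case can a bounded error be guaranteed with probability close to 1.

**Notation.** We write TV for total variation distance and call $1-\mathrm{TV}(P,P')=\sum_x\min(P(x),P'(x))$ the *overlap* of two laws. The function $\Psi$ of the abstract satisfies
$$1-\Psi(\beta)=\max_{\tau>0}\big(e^{-\tau}-e^{-\beta^2\tau}\big)=\mathrm{TV}\big(\mathrm{Exp}(1),\mathrm{Exp}(\beta^2)\big),\tag{1}$$
with the maximum at $\tau=\ln(\beta^2)/(\beta^2-1)$. As in [6], let
$$F(\beta,y)=\left(\frac{e^{\beta-1}}{\beta^\beta}\right)^{y}+\left(\frac{e^{1/\beta-1}}{\beta^{-1/\beta}}\right)^{y}.$$
For fixed $\beta>1$, this decreases exponentially in $y$.

## 3 Upper Bounds on the Error in Arbitrary Networks

### 3.1 A Bound for Every Population Size

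Counting edges from both ends, as in [7], gives
$$W:=\sum_{v\in V}C_v=\sum_{u\in H}R_u .$$
The ARD contain all the degrees. Hence we can compute the law of $W$ for each candidate size without knowing the network, and keep the sizes for which the observed value is not extreme. The following inequality of Bollobás and Thomason [3] shows that these sizes lie in a short range. A counterpart in reliability theory is due to Birnbaum, Esary and Marshall [2].

**Lemma 1 ([3]).** *Let $1\le i<j\le n$. If a family contains a fraction $q>0$ of the $j$-subsets of $V$, then at least a fraction $q^{i/j}$ of the $i$-subsets lie in some member of the family.*

*Proof.* Write the size of the family as $\binom xj$ with real $x\in[j,n]$. By Lovász's form of the Kruskal–Katona theorem [14], its members contain at least $\binom xi$ distinct $i$-subsets. The ratios $(x-\ell)/(n-\ell)$ are non-increasing in $\ell$, so
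$$\prod_{\ell=0}^{i-1}\frac{x-\ell}{n-\ell}\ \ge\ \Big(\prod_{\ell=0}^{j-1}\frac{x-\ell}{n-\ell}\Big)^{i/j}=q^{i/j}.\qquad\square$$

Let $W_j$ be the degree sum of a uniform $j$-subset of $V$, and let $\tau$ be the maximizer in (1). On observing $W=w$, we *accept* a size $j\in\{1,\dots,n\}$ if
$$\Pr[W_j\le w]>e^{-\beta^2\tau}\quad\text{and}\quad \Pr[W_j<w]<e^{-\tau}.$$
The *inversion estimator* returns $\sqrt{h_-h_+}/n$, where $h_-$ and $h_+$ are the least and greatest accepted sizes. If no size is accepted, it returns 1. Degree sums are at most $n^2$, so dynamic programming computes it in polynomial time.

**Theorem 1.** *For every $\beta>1$, every network and every $h\ge1$, the inversion estimator satisfies $\Pr[\mathcal E>\beta]\le\Psi(\beta)$.*

*Proof.* The observed $W$ has the law of $W_h$. So the true size violates the first condition with probability at most $e^{-\beta^2\tau}$, and the second with probability at most $1-e^{-\tau}$. By (1), it is rejected with probability at most $\Psi(\beta)$.

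Suppose that $i<j$ are both accepted. Degrees are positive, so every proper subset of a set with degree sum at most $w$ has degree sum below $w$. By Lemma 1,
$$e^{-\tau}>\Pr[W_i<w]\ge\Pr[W_j\le w]^{i/j}>e^{-\beta^2\tau i/j}.$$
Thus $j/i<\beta^2$. Hence $\sqrt{h_-h_+}$ is within a factor $\beta$ of every accepted size. $\square$

For example, $\Psi(2)\approx0.53$, $\Psi(5)\approx0.16$ and $\Psi(10)\approx0.055$.

### 3.2 A Bound for Large Populations

RoS is unreliable when a few nodes have very large degree, but such nodes are themselves good respondents. Let $\Delta$ be the maximum degree. The *switching estimator* applies RoS to the nodes of degree $\Delta$ if $\Delta^2\ge\sum_vR_v$, and to all nodes otherwise.

**Theorem 2.** *For every $\beta>1$, every network and every $h\geq 1$, the switching estimator satisfies*
$$\Pr[\mathcal E>\beta]\le F\big(\beta,\rho\sqrt{2|E|}\big)\le F\big(\beta,h/\sqrt n\big).$$

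*Proof.* In the first case, let $w_u$ be the fraction of the nodes of degree $\Delta$ that are adjacent to $u$, so that $\sum_uw_u=\Delta$. In the second case, let $w_u=R_u/\Delta$, so that $\sum_uw_u=2|E|/\Delta$. In both cases $w_u\in[0,1]$, $\sum_u w_u\ge\sqrt{2|E|}$, and $\hat\rho=T/\sum_uw_u$ with $T=\sum_{u\in H}w_u$.

Let $\mu=\mathbb E[T]=\rho\sum_uw_u$. By Hoeffding [10, Theorem 4], a convex function of a sample sum has no larger expectation without replacement than with replacement. Hence $\mathbb E[e^{\theta T}]\le\exp(\mu(e^\theta-1))$ for all real $\theta$. Markov's inequality with $\theta=\pm\ln\beta$ gives $\Pr[\mathcal E>\beta]\le F(\beta,\mu)$. Finally, $2|E|\ge n$. $\square$

This is the bound that [6] obtains for MoR in random networks, with the sample size replaced by $\sqrt{2|E|}$.

## 4 Lower Bounds on the Error of Any Method

The instance in [6] confuses one hidden node of high degree with many hidden leaves. We start from the same idea, but random placement creates an obstacle. A hidden node adds at most one to each report, whereas several hidden leaves may share a neighbor. The frequencies of the reports $2,3,\dots$ can therefore separate the two explanations. The construction below removes this information. The proofs for this section are in the appendices.

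### 4.1 Ramp Networks

Fix positive integers $K,L,N,k,r,d,t,g$ with $L\ge2$, and a real $p>0$ with $a:=pL\le1/2$. Fix also a *pattern*: a bipartite graph between a set $U$ of *relays* and $r$ *positions*, in which every relay has a neighbor and every position has at most $g$ neighbors. We require
$$N\ge2KLr,\qquad k\ge r+N/L+1,\qquad d\ge2t(KL+g),\qquad n=k+d+t(N+|U|).\tag{2}$$

A *ramp network* has $k$ *hubs*, $d$ *padding nodes* and $t$ *layers*. Each layer has $N$ leaves and a copy of $U$. Independently of the other layers, it orders the hubs uniformly at random and is wired as follows.

- The first $r$ hubs are its *ramp hubs*. They occupy the positions of the pattern and are joined to the relays accordingly.
- Each ramp hub $v$ independently draws $J_v$ uniformly from $\{0,\dots,L-1\}$ and receives $KJ_v$ leaves.
- The next $B=\lfloor N/(KL)-\sum_vJ_v/L\rfloor$ hubs are *full* and receive $KL$ leaves each.
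- The remaining leaves, fewer than $KL$, are *spare* and go to the next hub.

Every hub now has degree at most $d/2$. The hubs then take padding nodes as neighbors, one hub after another and continuing around a fixed cyclic order, until each has degree $d$.

The result is a simple bipartite network with $kd$ edges. The degrees of the padding nodes are positive and differ by at most one. Hence *the multiset of degrees depends neither on $K$ nor on the random choices*.

We hide each node independently with probability $p/K$. Given its size, $H$ is uniform and independent of the network, so guarantees for fixed $G$ and $h$ apply.

We first replace each bundle of $K$ leaves by one leaf that is hidden with probability $p$. An *ideal layer* has the same random order, variables $J_v$, number $B$ and hidden relays as above. It assigns to each hub a *count*, using independent binomials:

- a ramp hub gets $\mathrm{Bin}(J_v,p)$ plus its number of hidden relay neighbors;
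- a full hub gets $\mathrm{Bin}(L,p)$;
- any other hub gets 0.

In the *ideal ARD*, a hub reports as $C_v$ the sum of its counts over the layers, and every other node reports $C_v=0$.

**Lemma 2.** *Every outcome is at least $\kappa=(1-p)^k(1-p/K)^{k+2d}$ times as likely under the ARD as under the ideal ARD.*

The *profile* of an ideal layer is the multiset of its positive counts. Since the orders are uniform, the ideal ARD arise from $t$ independent profiles by a randomized map that does not depend on $K$.

The next lemma reduces a profile to two integers. Let $\sigma$ be the law of $\mathrm{Bin}(J_v,p)$, averaged over $J_v$, and let $\phi$ be the law of $\mathrm{Bin}(L,p)$. Let $\sigma_+$ and $\phi_+$ be these laws conditioned on a positive value. Put
$$f=1-(1-p)^L\in[a/2,a],\qquad s=f/a,\qquad B_K=\Big\lfloor \frac N{KL}-\frac{r(L-1)}{2L}\Big\rfloor .$$

**Lemma 3.** *Condition on the hidden relays of an ideal layer, and suppose that no two of them share a neighbor. Mark each position independently with probability $s$, and let $Z\sim\mathrm{Bin}(B_K,f)$ be independent of the marks. Let $Y$ be the number of marks, and*
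$$X=Z+\#\{\text{marked positions adjacent to a hidden relay}\}.$$
*Then the profile is within total variation distance $3\sqrt a$ of a multiset of $r-Y$ independent draws from $\sigma_+$ and $X$ independent draws from $\phi_+$.*

Thus the leaves of the full hubs and the hidden relays are seen only through the single sum $X$.

### 4.2 Below the Threshold

We split the relays into groups with very different degrees. Then $X$ reveals only which is the highest-degree group containing a hidden relay. This is no more informative than one exponential variable with rate $h$, as in size estimation from a single minimum rank [5]. By (1), this leads to the constant of Theorem 1.

**Theorem 3.** *For all $\beta>1$ and $\eta>0$ there is a constant $A$ with the following property. If $1\le h_0=o(\sqrt n)$ and $n$ is large, then for every method there are a network with at most $An$ edges and a size $h\in[h_0,Ah_0]$ such that*
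$$\Pr[\mathcal E>\beta]\ge\Psi(\beta)-\eta.$$

### 4.3 Above the Threshold

For larger populations we use about $h_0/\sqrt n$ layers on $\Theta(\sqrt n)$ shared hubs. Each layer is ambiguous with constant probability.

**Theorem 4.** *For every $\beta>1$ there are $c,A>0$ with the following property. If $n$ is large and $\sqrt n\le h_0\le cn$, then for every method there are a network with at most $An$ edges and a size $h\in[h_0,Ah_0]$ such that*
$$\Pr[\mathcal E>\beta]\ge\exp(-Ah_0/\sqrt n).$$

Since $\mathrm{Opt}_\beta$ is non-increasing in $h_0$, Theorems 1–4 give the following.

**Corollary 1.** *Fix $\beta>1$ and let $n\to\infty$.*

1. *If $h_0=o(\sqrt n)$, then $\mathrm{Opt}_\beta(n,h_0)\to\Psi(\beta)$.*
2. *If $\sqrt n\le h_0\le cn$, then $\mathrm{Opt}_\beta(n,h_0)=\exp(-\Theta(h_0/\sqrt n))$.*
3. *$\mathrm{Opt}_\beta(n,h_0)\to0$ if and only if $h_0/\sqrt n\to\infty$.*
4. *For fixed $\alpha>0$, the least $h_0$ with $\mathrm{Opt}_\beta(n,h_0)\le n^{-\alpha}$ is $\Theta(\sqrt n\log n)$.*

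### 4.4 Constant Prevalence

At constant prevalence, Theorem 2 gives error $1+O(n^{-1/4})$ at any fixed confidence level. This rate cannot be improved, even by a method designed for the particular network.

**Theorem 5.** *For every $\rho_0\in(0,1)$ there is $c>0$ with the following property. For large $n$, there is a network in which every method has $\Pr[\mathcal E>1+cn^{-1/4}]\ge1/4$ for some $h$ with $|h/n-\rho_0|\le n^{-1/4}$.*

## 5 Conclusions and Future Work

Control of the network alone does not let an adversary force a growing error. It does prevent accurate estimation of hidden sub-populations with $O(\sqrt n)$ members, even in networks with $O(n)$ edges. Table 1 collects the bounds.

*Table 1. Optimal guarantees for an adversarial network and a random hidden set.*

| Case | Quantity | Value | Theorems |
|---|---|---|---|
| $h_0=o(\sqrt n)$ | Failure probability | $\Psi(\beta)-o(1)$ | 1, 3 |
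| $\sqrt n\le h_0\le cn$ | Failure probability | $\exp(-\Theta(h_0/\sqrt n))$ | 1, 2, 4 |
| Constant prevalence | Error | $1+\Theta(n^{-1/4})$ | 2, 5 |

The lower bounds are asymptotic, and we have not optimized the constants $A$ and $c$. Two questions remain open. One is the limiting value of $\mathrm{Opt}_\beta$ when $h_0/\sqrt n$ tends to a positive constant. The other is whether the error $1+O(n^{1/4}/\sqrt h)$ given by Theorem 2 is optimal throughout $\sqrt n\ll h\ll n$.

# Appendices

We use the standard reduction from estimation to testing [11]. Applying the same randomized map to two laws cannot increase their total variation or Hellinger distance. The two error probabilities of any test add up to at least the overlap.

## A Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Condition on all the random choices in the network. There are at most $k+2d$ hubs, padding nodes and spare leaves. With probability at least $(1-p/K)^{k+2d}$, none of them is hidden. In that case only hubs can have $C_v>0$.

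Independently of this event, a hub with $Km$ non-spare leaves over all layers has $\mathrm{Bin}(Km,p/K)$ hidden ones. The corresponding ideal binomials add up to $\mathrm{Bin}(m,p)$. These variables are independent across hubs and independent of the relays. It therefore suffices to show that
$$q(\ell):=\frac{\Pr[\mathrm{Bin}(m,p)=\ell]}{\Pr[\mathrm{Bin}(Km,p/K)=\ell]}\le\frac1{1-p}\qquad(0\le\ell\le m).$$

This is trivial for $m=0$. Otherwise $\ln q(\ell+1)-\ln q(\ell)=\psi(\ell)$ for $\ell<m$, where
$$\psi(x)=\ln\frac{1-x/m}{1-p}-\ln\frac{1-x/(Km)}{1-p/K}.$$
The function $\psi$ is non-increasing on $[0,m)$ and vanishes at $mp$. Moreover,
$$\int_0^{mp}\psi(x)\,dx=-m\ln(1-p)+Km\ln(1-p/K)=-\ln q(0).$$
Hence $\ln q(\ell)\le\ln q(0)+\psi(0)+\int_0^{mp}\psi=\psi(0)\le-\ln(1-p)$. $\square$

*Proof of Lemma 3.* Given the variables $J_v$ and the ramp counts, the full hubs contribute $\mathrm{Bin}(B,f)$ independent draws from $\phi_+$. We first replace $B$ by $B_K$.

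Both are at least $r$ by (2). Since $\sum_vJ_v/L$ has mean $r(L-1)/(2L)$ and variance at most $r$, we have $\mathbb E|B-B_K|\le1+\sqrt r\le2\sqrt r$. A binomial law with variance $\nu$ is unimodal, and its largest probability is at most $\nu^{-1/2}$. So for $b\ge r$,
$$\mathrm{TV}\big(\mathrm{Bin}(b,f),\mathrm{Bin}(b+1,f)\big)=f\max_\ell\Pr[\mathrm{Bin}(b,f)=\ell]\le\sqrt{2a/r}.$$
The replacement thus costs at most $2\sqrt{2a}\le3\sqrt a$. After it, the full hubs contribute $Z$ draws from $\phi_+$, independently of the ramp counts.

The ramp counts are independent of each other. Among $L$ trials with success probability $p$, split the event of more than $\ell$ successes according to the trial at which success number $\ell+1$ occurs. This gives
$$\Pr[\mathrm{Bin}(L,p)>\ell]=\sum_{j=0}^{L-1}p\Pr[\mathrm{Bin}(j,p)=\ell]=a\,\sigma(\ell).$$
Hence $\sigma(0)=s$ and, for $\ell\ge1$,
$$\sigma(\ell-1)=\sigma(\ell)+\phi(\ell)/a=(1-s)\sigma_+(\ell)+s\,\phi_+(\ell).\tag{3}$$

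A ramp hub with no hidden relay neighbor has count 0 with probability $s$, and otherwise a draw from $\sigma_+$. By (3), a ramp hub with one hidden relay neighbor has a draw from $\phi_+$ with probability $s$, and otherwise a draw from $\sigma_+$. In both cases, let the mark select the first alternative. $\square$

## B Proof of Theorem 3

Assume $\eta\le1/100$. It suffices to prove the bound $\Psi(\beta)-O(\eta)$, where $O(\eta)$ hides an absolute constant. Other implied constants may depend on $\beta$ and $\eta$.

**Constants.** Let $M=\lceil1/\eta\rceil$, and choose the following in order.

1. A rational $\gamma=x/y>\beta^2$ with $\Psi(\sqrt\gamma)\ge\Psi(\beta)-\eta$. Put $\omega=\sqrt\gamma/\beta>1$ and $K_i=x^{M-i}y^i$ for $0\le i\le M$.
2. An integer $m$ so large that $\theta=\ln(1/\eta)/m$ satisfies $m(\gamma^M\theta)^2\le\eta^2$.
3. A number $A_0\ge\max(\omega,4+4m\theta)$ such that every binomial variable with mean at least $A_0$ is strictly within a factor $\omega$ of its mean with probability at least $1-\eta$. It exists by Chebyshev's inequality.
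4. A number $a_0\in(0,\eta^2]$ with $a_0\gamma^MM^m\le\eta$.

Hypothesis $i\in\{0,\dots,M\}$ uses a ramp network with $K=K_i$ and hiding probability $\rho_i=\gamma^iA_0h_0/n$. The value $p=K_i\rho_i$ does not depend on $i$, and neither do the parameters below.

**The network.** Let $D=\lceil\rho_Mn\rceil$ and $D_j=M^{m+1-j}D$ for $1\le j\le m$. Let $g$ be the least multiple of $D_1$ that is at least $\theta/\rho_0$. Since $\rho_0D_1=O(h_0^2/n)=o(1)$, we have $\rho_0g\to\theta$.

The pattern has $m$ disjoint groups. Group $j$ has $g$ relays and $D_j$ ordered positions. For each $\ell\in\{1,\dots,D_j\}$, exactly $g/D_j$ of its relays are joined to precisely its first $\ell$ positions. Thus $r=\sum_jD_j\le4M^m\gamma^M\rho_0n$. Set
$$t=1,\quad L=\lfloor a_0/p\rfloor,\quad d=2(K_0L+g),\quad k=r+\lceil n/L\rceil+1,\quad N=n-k-d-mg.$$

Then $k=O(h_0)$, $K_0L\le a_0/\rho_0$ and $\rho_Md\le4\eta+o(1)$. For large $n$, we get $d+mg\le(1+m\theta)/\rho_0\le n/4$, and so $N\ge n/2$. Also $2K_0Lr\le8\eta n\le N$. Hence (2) holds for every $i$, and there are $kd=O(n)$ edges.

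Let $P_i$ be the law of the ARD under hypothesis $i$. By Lemma 2, its distance from the law of the ideal ARD is at most
$$1-\kappa\le pk+\rho_M(k+2d)\le8\eta+o(1).$$

**Reduction to one index.** Let $j^*$ be the first group that contains a hidden relay, with $j^*=\infty$ if there is none. We have $\Pr[j^*=\infty]\le e^{-m\theta}=\eta$. Some group has two hidden relays with probability at most $m(\rho_Mg)^2\le\eta^2+o(1)$.

Exclude these events and condition on the number of hidden relays in each group, with $j^*=j$. Lemma 3 applies, at a cost of at most $3\eta$. The hidden relay of group $j$ has degree uniform in $\{1,\dots,D_j\}$. At a further cost of $1/(D_j+1)\le\eta$, make this degree uniform in $\{0,\dots,D_j\}$.

Let $Y_j$ be the number of marks in group $j$, and $X_j$ the number of them adjacent to that relay. Given $Y_j$, the marked positions, the unmarked positions and a separator after the relay's last neighbor are in uniformly random order. Hence $X_j$ is uniform in $\{0,\dots,Y_j\}$.

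Put $X'=X-X_j$. The pair $(X',Y-Y_j)$ is independent of $(X_j,Y_j)$. Since $\mathbb E[Z]\le\rho_iN\le D$,
$$\mathbb E[X']\le D+\sum_{\ell>j}D_\ell\le2D_j/M.$$
Shifting the uniform law on $\{0,\dots,Y_j\}$ by $X'$ changes it by at most $X'/(Y_j+1)$. Therefore
$$\mathrm{TV}\big((X,Y),(X_j,Y)\big)\le\mathbb E[X']\ \mathbb E\Big[\frac1{Y_j+1}\Big]\le\frac{2D_j}{M}\cdot\frac1{sD_j}\le4\eta .$$
The law of $(X_j,Y)$ depends on $j$ alone. So each $P_i$ is within $O(\eta)$ of the law obtained by applying one fixed randomized map to $j^*$.

**Testing.** For $j\le m$ we have $\Pr[j^*>j]=(1-\rho_i)^{gj}$. Hence $j^*$ is distributed as a fixed function of an exponential variable with rate $-\ln(1-\rho_i)$. The ratio of consecutive rates tends to $\gamma$, so (1) gives
$$\mathrm{TV}(P_i,P_{i+1})\le1-\Psi(\beta)+O(\eta).$$

Suppose a method fails with probability at most $q$ on all these networks, for all $h\in[h_0,\omega\gamma^MA_0h_0]$. Under hypothesis $i$, its estimate lies in $(\rho_i/\sqrt\gamma,\ \rho_i\sqrt\gamma)$ with probability at least $1-q-\eta$. These intervals are disjoint. Using $\max_iP_i\le P_0+\sum_{i<M}(P_{i+1}-P_i)^+$ and summing over the outcomes $z$, we obtain
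$$(M+1)(1-q-\eta)\le\sum_z\max_iP_i(z)\le1+\sum_{i<M}\mathrm{TV}(P_i,P_{i+1}).$$
Thus $q\ge\Psi(\beta)-O(\eta)$. $\square$

## C Proof of Theorem 4

**The network.** Let $Q=\lceil4\beta^2\rceil$, $c_1=e^{-64Q}/4$, $a_0=(c_1/12)^2$ and $c=a_0/(4Q)$. Implied constants depend only on $\beta$. Put
$$p=2Qh_0/n,\qquad L=\lfloor a_0/p\rfloor,\qquad t=\lceil h_0/\sqrt n\rceil .$$
Then $L\ge2$, $a_0/2\le a\le a_0\le 1/(2Q)$ and $tL=\Theta(\sqrt n)$. Set
$$k=\Big\lceil\frac{2n}{tL}\Big\rceil+1,\qquad N=\Big\lfloor\frac{n-k}{t}\Big\rfloor-(2Q+3)L,$$
$$d=n-k-t(N+L),\qquad r=\lfloor a(1-1/Q)N/L\rfloor .$$

The pattern is complete bipartite with $|U|=g=L$. We compare $K=Q$ with $K=1$. We have $0\le d-2t(Q+1)L<t$ and $r\le N/(2QL)$, so (2) holds in both cases. The numbers $k$, $d$, $r$ and $N/L$ are all $\Theta(\sqrt n)$. In particular, there are $O(n)$ edges.

**One layer.** For $K=Q$, condition on exactly one hidden relay. For $K=1$, condition on none. Each event has probability at least $a/(2Q)$. The pairs $(X,Y)$ of Lemma 3 are then
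$$(Z_Q+Y,\ Y)\quad\text{and}\quad(Z_1,\ Y),$$
where $Y\sim\mathrm{Bin}(r,s)$ and $Z_K\sim\mathrm{Bin}(B_K,f)$ are independent. The choice of $r$ gives $|\mathbb E[Z_Q]+sr-\mathbb E[Z_1]|\le2$.

For large $n$, we have $N/(2QL)\le B_K\le N/L$, and $a/4\le f(1-f)\le a$. So both $Z_K$ have variance in $[r/(8Q),2r]$. We apply the de Moivre–Laplace local limit theorem [9], which holds uniformly for $f\in[a_0/4,a_0]$. For large $n$, each $Z_K$ takes every integer value within $4\sqrt r$ of its mean with probability at least $c_1/\sqrt r$.

By Chebyshev's inequality, $|Y-sr|\le\sqrt r$ with probability at least $3/4$. Given such a $Y$, both versions of $X$ take every integer value within $\sqrt r$ of $\mathbb E[Z_1]$ with probability at least $c_1/\sqrt r$. Hence the two pairs have overlap at least $\frac34(2\sqrt r-1)c_1/\sqrt r\ge c_1$.

By Lemma 3, the conditioned profiles have overlap at least $c_1-6\sqrt{a_0}=c_1/2$. The unconditioned profiles therefore have overlap at least $c_2=c_1a_0/(8Q)$.

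**All layers.** The two laws of the $t$ independent profiles have overlap at least $c_2^t$, and so do the two laws of the ideal ARD. By Lemma 2, the laws of the actual ARD have overlap at least
$$(1-p)^{2k+2d}c_2^t=e^{-O(t)}.$$

**Testing.** The expected size of $H$ is $2h_0$ for $K=Q$ and $2Qh_0$ for $K=1$. By the Chernoff bound, $|H|$ lies in $(h_0,4h_0)$, respectively $(Qh_0,4Qh_0)$, except with probability at most $2e^{-h_0/4}$.

An estimate with error at most $\beta$ then has $n\hat\rho<4\beta h_0$ in the first case and $n\hat\rho>4\beta h_0$ in the second. If a method fails with probability at most $q$ on all these networks and sizes, it follows that
$$2q+4e^{-h_0/4}\ge e^{-O(t)}.$$
Since $t\le2h_0/\sqrt n$, the second term on the left is negligible. Thus $q\ge\exp(-O(h_0/\sqrt n))$. $\square$

## D Proof of Theorem 5

Take $k=\lfloor\sqrt n\rfloor-1$ hubs, each with $k$ leaves of its own. Join the remaining $g=n-k-k^2\in[k+1,3k+3]$ nodes to all hubs.

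Hide each node independently with probability $x$, and let $P_x$ be the law of the ARD. The ARD are determined by the membership indicators of the hubs and by the hub reports $X+B_v$. Here $X\sim\mathrm{Bin}(g,x)$, $B_v\sim\mathrm{Bin}(k,x)$, and these variables and the indicators are independent. Replacing $X$ by $X-1$ and every $B_v$ by $B_v+1$ leaves the ARD unchanged.

We compare the shifted variables at $x$ with the unshifted ones at $x+1/k$. We use the squared Hellinger distance $\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$, which is subadditive over independent coordinates. All estimates are uniform for $x$ near $\rho_0$.

Each indicator contributes $O(k^{-2})$. For $\ell=kx+z$ with $|z|\le k^{2/3}$,
$$\frac{\Pr[\mathrm{Bin}(k,x)+1=\ell]}{\Pr[\mathrm{Bin}(k,x+1/k)=\ell]}=\frac{\ell(1-x)}{(k-\ell+1)x}\Big(1+\frac1{kx}\Big)^{-\ell}\Big(1-\frac1{k(1-x)}\Big)^{\ell-k}.$$
Up to an error $O(1/k+z^2/k^2)$, the logarithms of the three factors are
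$$\frac z{kx}+\frac z{k(1-x)},\qquad -1-\frac z{kx},\qquad 1-\frac z{k(1-x)}.$$
They add up to zero. The range $|z|>k^{2/3}$ has probability $e^{-\Omega(k^{1/3})}$ under both laws, and $\mathbb E[z^4]=O(k^2)$. So each $B_v$ contributes $O(k^{-2})$.

Similarly, for $\ell=gx+z$ with $|z|\le k^{2/3}$,
$$\frac{\Pr[\mathrm{Bin}(g,x)-1=\ell]}{\Pr[\mathrm{Bin}(g,x+1/k)=\ell]}=\frac{(g-\ell)x}{(\ell+1)(1-x)}\Big(1+\frac1{kx}\Big)^{-\ell}\Big(1-\frac1{k(1-x)}\Big)^{\ell-g}.$$
The logarithm of this ratio is $O((1+|z|)/k)$, so $X$ contributes $O(1/k)$.

In total, the Hellinger distance between $P_x$ and $P_{x+1/k}$ is $O(k^{-1/2})$. Let $\delta=\lfloor c'\sqrt k\rfloor/k\sim c'n^{-1/4}$. The Hellinger distance satisfies the triangle inequality and bounds TV. So for a small enough constant $c'\le1/2$,
$$\mathrm{TV}(P_{\rho_0},P_{\rho_0+\delta})\le1/4.$$

Under either law, $|H|/n$ is within $n^{-1/3}$ of the hiding probability with probability $1-o(1)$. With $c=c'/4$, an estimate with error at most $1+cn^{-1/4}$ then identifies which law holds. If a method fails with probability at most $q$ for all the sizes in the statement, then $2q+o(1)\ge3/4$. Hence $q\ge1/4$ for large $n$. $\square$
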